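# Effect of Queue- and Battery-Aware Access on Stable Throughput in Energy Harvesting Relay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source and a relay with Bernoulli traffic, Bernoulli energy harvesting and unlimited batteries share a collision channel with erasures. Pappas et al. found the closure of the stability region of this network over constant transmission probabilities. We determine how far it can be enlarged when each probability is a fixed function of the node's own queue length and battery level, with no clock, carrier sensing or added memory. If the functions are nondecreasing in both arguments, it cannot be enlarged at all. Without monotonicity, functions tuned to the network parameters stabilize every interior point of the region of a centralized scheduler with the same forwarding convention. The gain is at most a factor of two, and this bound is tight. A source that reads only one of its two counters must leave an explicit fraction of the slots idle or lost to collisions, and so must a source with unlimited energy that reads only its queue.

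## I. Introduction

An energy harvesting node keeps track of two quantities, the packets in its buffer and the energy in its battery. The battery is usually treated as a constraint, and a design is considered successful if the network performs as it would with unlimited energy. However, the battery also holds information. A delivered packet lowers both counters, while a collision lowers only the battery.

The stability region of two-node slotted ALOHA was found in [2], [3]. Jeon and Ephremides [4] extended it to harvesting nodes, and harvesting from the other node's signal was studied in [5]. Pappas et al. [1] added network-level cooperation, in which a relay takes over packets that it decodes and the destination misses. They obtained the closure of the stability region over all constant transmission probabilities. When the harvesting rates sum to more than one, part of its boundary coincides with that of the network without energy constraints.

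Battery-dependent access has been studied for other objectives, such as long-term reward [6] and age of information [7]. It is also known that extra state or extra observations can remove the losses of random access. Park and van der Schaar [8] approach full channel use for saturated nodes with one slot of memory, by letting a successful node keep the channel. Shah, Shin and Tetali [9] obtain throughput optimality using information about neighbors' attempts. These results do not say what can be done with only the two counters that a harvesting node already has.

In this paper, we answer that question for the network of [1], with Bernoulli rates in $(0,1)$ and unlimited batteries. First, rules that transmit more readily with more packets and more energy never exceed the region of [1]. Second, we construct non-monotone rules, tuned to the rates and link probabilities, that attain the centralized scheduling region up to its boundary. The source uses its energy surplus as a timer. The relay uses a weighted difference of its counters to yield after collisions, which imitates the capture effect of [8] without storing any outcome. Third, when the harvesting rates sum to at least one, these rules support traffic that no queue-based rule supports with unlimited energy.

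Section II gives the model and Section III states the results. The converses are proved in Section IV and the construction is analyzed in Section V. Section VI concludes.

## II. System Model

We use the network of [1], with source $S$, relay $R$ and destination $D$. At the start of slot $t$, node $i\in\{S,R\}$ has $Q_i(t)$ packets and $B_i(t)$ energy units. Buffers and batteries are unlimited. At the end of each slot, node $i$ receives an external packet with probability $\lambda_i\in(0,1)$ and an energy unit with probability $\delta_i\in(0,1)$. All these events are independent.

A transmission costs one energy unit, and simultaneous transmissions both fail. A packet sent by $S$ alone reaches $D$ with probability $p_{SD}$. It moves to the queue of $R$ with probability $(1-p_{SD})p_{SR}$, and otherwise stays at $S$. A packet sent by $R$ alone reaches $D$ with probability $p_{RD}>0$. We assume $p=p_{SD}+(1-p_{SD})p_{SR}>0$.

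An *access rule* is a function $q_i(n,b)\in[0,1]$ that vanishes when $n=0$ or $b=0$. Node $i$ transmits with probability $q_i(Q_i(t),B_i(t))$, using its own coin. In [1], the rule is constant on $n,b\ge1$. As there, the network is *stable* if each queue length has a proper limiting distribution.

We measure traffic in collision-free transmissions per slot:

$$x=\frac{\lambda_S}{p},\qquad z=\frac{\lambda_R}{p_{RD}},\qquad \beta=\frac{(1-p_{SD})p_{SR}}{p_{RD}},\qquad y=z+\beta x .$$

Thus $x$ is the load of the source and $y$ is the total load of the relay. Put $W_S=Q_S/p$ and $W_R=Q_R/p_{RD}$.

Let $T_i(t)$ indicate a transmission by node $i$. In the first $t$ slots, let $N_i(t)$ count its transmissions and $C(t)$ the collisions, and put $U_i=N_i-C$. Up to zero-mean martingales with bounded increments,

$$
\begin{aligned}
W_S(t)-W_S(0)&=xt-U_S(t),\\
W_R(t)-W_R(0)&=zt+\beta U_S(t)-U_R(t),\\
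B_i(t)-B_i(0)&=\delta_it-N_i(t).
\end{aligned}\tag{1}
$$

Such martingales, and their running maxima, are almost surely $o(t)$. The *drift* of a process is its conditional expected increment in one slot.

Two regions of load vectors $(x,y)$ will be compared:

$$\mathcal L=\bigcup_{0\le a_S\le\delta_S,\ 0\le a_R\le\delta_R}\{x\le a_S(1-a_R),\ y\le a_R(1-a_S)\},$$

$$\mathcal T=\{x<\delta_S,\ y<\delta_R,\ x+y<1\}.$$

Up to its boundary, $\mathcal L$ is the closure of the stability region over constant rules found in [1].

Stability implies $\mathbb E W_i(t)/t\to0$, since $W_i(t)/t$ is bounded and tends to zero in probability. By (1),

$$\mathbb EU_S(t)/t\to x,\qquad \mathbb EU_R(t)/t\to y.\tag{2}$$

Hence even a centralized scheduler, with the forwarding convention above, cannot stabilize a load outside the topological closure of $\mathcal T$.

## III. Main Results

Call a rule *asymptotically monotone* if $q_i(n,\cdot)$ converges uniformly, as $n\to\infty$, to a nondecreasing function $g_i$. This includes constant rules and battery-threshold rules. It also includes every rule that is nondecreasing in both arguments. For such a rule, convergence is pointwise for $b<k$, and the error for $n,b\ge k$ is at most $\sup q_i-q_i(k,k)$, which tends to zero with $k$.

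**Proposition III.1.** *Suppose both rules are asymptotically monotone and $(x,y)\notin\mathcal L$. From every initial state, with positive probability, one of the queues grows linearly. In particular, the network is unstable.*

*Proof.* See Section IV-A. ∎

The next proposition limits a source that reads a single counter.

**Proposition III.2.** *Suppose the network is stable, with an arbitrary access rule at the relay.*

*(i) If, on $n,b\ge1$, the rule $q_S(n,b)$ depends only on $n$ or only on $b$, then*
$$1-x-y\ge\tfrac12\lambda_S(1-\delta_S)x .$$

*(ii) If the energy constraints are removed and the source's rule is a function of $Q_S$, then*
$$1-x-y\ge\lambda_Sy .$$

*Proof.* See Section IV-B. ∎

Our main result shows that the two counters together suffice.

**Theorem III.1.** *For every $(x,y)\in\mathcal T$ there are access rules, depending on the arrival rates, harvesting rates and link probabilities, under which the network is stable from every initial state. Thus the closure of the stability region over all access rules is $\mathcal T$, up to its boundary.*

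*Proof.* See Section V. ∎

*Remark 1:* The gain over [1] is at most two, because $\frac12\mathcal T\subseteq\mathcal L$. Indeed, given $(x,y)\in\mathcal T$, take $(a_S,a_R)=(x,y)$ if $x,y\le\frac12$. Take $(\frac12,y)$ if $x>\frac12$, and $(x,\frac12)$ if $y>\frac12$.

*Remark 2:* The factor two is tight. Let $p_{SD}=p_{SR}=\frac12$, $p_{RD}=1$, $\delta_S=\delta_R=\frac12$ and $\lambda_S=\lambda_R=\lambda$. Then $x=y=4\lambda/3$, and the supremum of the stable rates $\lambda$ is as follows.

| Access rules | Supremum of $\lambda$ |
|---|---|
| Constant [1] | $3/16$ |
| Asymptotically monotone | $3/16$ |
| Functions of the queue, unlimited energy | at most $\sqrt7/2-1<0.323$ |
| Functions of the queue and the battery | $3/8$ |
| Centralized scheduler | $3/8$ |

*Remark 3:* The construction uses very long periods and lets both batteries grow without bound. We make no claim about delay or finite batteries.

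## IV. Analysis

### A. Monotone Rules

Put $\bar g_i=\sup_b g_i(b)$ and $a_i=\min(\delta_i,\bar g_i)<1$.

Let $\mathcal F\subseteq\{S,R\}$ be nonempty and let $K\ge1$. The *forced network* starts with both queues at least $K$. At each node $i\in\mathcal F$, it forces an external arrival in every slot that begins with $Q_i\le K$. Hence $Q_i\ge K$ at all times. Forcing adds a nonnegative term to the equation for $W_i$ in (1) and leaves the other equations unchanged. This is a variant of the dominant systems of [3].

**Lemma IV.1.** *For every $\eta>0$ there is $K_0$ such that, in any forced network and for either node $j$, almost surely*
$$N_j(t)-N_j(s)\ge(a_j-\eta)(t-s)-o(t),$$
*uniformly over $s\le t$ for which $Q_j\ge K_0$ throughout $[s,t)$.*

*Proof.* Choose $K_0$ so that $q_j(n,b)\ge\bar g_j-\eta$ for $n,b\ge K_0$. Let $s'$ be the last time in $[s,t]$ with $B_j\le K_0$, or $s'=s$ if there is none. By (1), $N_j(s')-N_j(s)\ge\delta_j(s'-s)-K_0-o(t)$. After $s'$, every transmission probability is at least $a_j-\eta$. ∎

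The next lemma says that the other node can neither seek nor avoid the transmissions of a backlogged node.

**Lemma IV.2.** *Let $i\in\mathcal F$, let $j$ be the other node, and let $\eta>0$. For all large $K$, almost surely*
$$\limsup_{t\to\infty}\frac{|N_i(t)-a_it|}{t}\le\eta,\qquad \limsup_{t\to\infty}\frac{|C(t)-a_iN_j(t)|}{t}\le\eta .$$

*Proof.* Write $g=g_i$, $\bar g=\bar g_i$ and $\delta=\delta_i$. Put $\omega_K=\sup_{n\ge K,\,b}|q_i(n,b)-g(b)|$, which tends to zero.

Suppose first that $\bar g\le\delta$. The transmission probability $u(t)$ of node $i$ is at most $a_i+\omega_K$. Lemma IV.1, applied with $\eta/2$, gives
$$\sum_{s<t}|u(s)-a_i|\le(\eta/2+2\omega_K)t+o(t).$$
Both claims follow, since $N_i(t)-\sum_{s<t}u(s)$ and $C(t)-\sum_{s<t}u(s)T_j(s)$ are martingales.

Now suppose that $\bar g>\delta$, so that $a_i=\delta$. Consider a *reference battery* that harvests at rate $\delta$ and transmits with probability $g(B)$. This birth–death chain has one closed class. The class runs from the last zero of $g$ to the first level at which $g=1$, or to infinity, and it is entered in finite mean time. Since $\bar g>\delta$, there is a stationary law $\pi$, and
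$$\pi(b)(1-g(b))\,\delta=\pi(b+1)g(b+1)(1-\delta).$$
Under $\pi$, this identity says that the transmission indicator $T$ is Bernoulli$(\delta)$ and independent of $B-T$. It is therefore independent of the next battery level. By induction, the indicators $T(t)$ are i.i.d. This is the discrete-time Burke theorem [10].

Let $V(t)\in\{0,1\}$ be any function of $T(0),\dots,T(t-1)$ and of randomness independent of the reference battery. Put $X_m=\sum_{t<m}(T(t)-\delta)V(t)$. Under $\pi$ this is a martingale, so $\mathbb E X_m^2\le m$. From a level $b$ in the closed class, it follows that $\mathbb E_b|X_m|\le\sqrt{m/\pi(b)}$. From other levels, condition on the path up to its entrance into the class. Thus, for each $k$, there is $c_k$ independent of $V$ and $m$ such that
$$\mathbb E_b|X_m|\le c_k\sqrt m\qquad(b<k).$$

Given the past at time $s$, start a reference battery at $B_i(s)$ and drive it with the harvests and coins of node $i$. Their transmissions agree for $m$ slots with probability at least $1-m\omega_K$. Let $V$ be the transmissions that node $j$ would make if node $i$ transmitted as the reference battery does. The state of node $j$ is driven only by its own inputs, the channel erasures and the transmissions of node $i$, so $V$ has the required form. Therefore
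$$\Big|\mathbb E\Big[\sum_{t=s}^{s+m-1}(T_i(t)-\delta)T_j(t)\,\Big|\,\text{past}\Big]\Big|\le c_k\sqrt m+2m^2\omega_K+m\mathbf 1\{B_i(s)\ge k\}.\tag{3}$$
The same bound holds with $T_j$ replaced by $1$.

There are $k_0$ and $\gamma>0$ such that, for all large $K$, the drift of $B_i$ is at most $-\gamma$ when $B_i\ge k_0$. For $k\ge k_0$, the nonnegative function $\int_0^{B_i}\min(v/k,1)\,dv$ has bounded increments and drift at most
$$-\gamma\mathbf 1\{B_i\ge k\}+(k_0+1)/k .$$
Hence the times with $B_i\ge k$ almost surely have upper density at most $(k_0+1)/(\gamma k)$.

Sum the blocks in (3) over $s<t$, apply the martingale strong law on each residue class of $s$ modulo $m$, and divide by $mt$. Both upper limits in the lemma are at most
$$c_k/\sqrt m+2m\omega_K+(k_0+1)/(\gamma k).$$
Choose $k$, then $m$, then $K$. ∎

*Proof of Proposition III.1.* We use $\approx$, $\gtrsim$ and $\lesssim$ for relations that hold almost surely up to $O(\eta)t+o(t)$, with constants independent of $\eta$ and $K$. By Lemma IV.2, for $i\in\mathcal F$ and the other node $j$,
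$$N_i\approx a_it,\qquad U_i\approx a_i(t-N_j),\qquad U_j\approx(1-a_i)N_j .$$
We also use the following implication, for constants $c>0$ and $0\le a^*\le a_j$:
$$W_j\approx c(a^*t-N_j)\quad\Longrightarrow\quad N_j\gtrsim a^*t.\tag{4}$$
To see it, let $s\le t$ be the last time with $Q_j<K_0$, or $s=0$ if there is none. The premise gives $N_j(s)\ge a^*s-O(\eta)t-o(t)$, and Lemma IV.1 covers the remaining slots.

*Case 1: $z+\beta a_S(1-a_R)\le a_R(1-a_S)$.* Take $\mathcal F=\{S\}$. Let $a^*\in[0,a_R]$ solve
$$z+\beta a_S(1-a^*)=a^*(1-a_S).$$
Then $W_R\approx(1-a_S+\beta a_S)(a^*t-N_R)$, so (4) gives $U_S\lesssim a_S(1-a^*)t$. If $x\le a_S(1-a^*)$, then $y\le a^*(1-a_S)$, which would put $(x,y)$ in $\mathcal L$. So $x>a_S(1-a^*)$, and $Q_S$ grows linearly when $\eta$ is small.

*Case 2: $x\le a_S(1-a_R)$.* Take $\mathcal F=\{R\}$ and $a^*=x/(1-a_R)\le a_S$. Then $W_S\approx(1-a_R)(a^*t-N_S)$. By (4), $U_S\gtrsim xt$ and $U_R\lesssim a_R(1-a^*)t$. Since $(x,y)\notin\mathcal L$, we have $y>a_R(1-a^*)$. Hence $Q_R$ grows linearly.

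*Case 3: neither inequality holds.* Take $\mathcal F=\{S,R\}$. Then $U_i\approx a_i(1-a_j)t$ for both nodes, and (1) shows that both queues grow linearly.

In each case, every forced queue grows linearly, so forcing almost surely stops. Hence the forced network can reach a state from which, with positive probability, no forcing occurs and a queue grows linearly. On that event it coincides with the original network started from the same state.

This state is reachable in the original network from any initial state. A long run of arrivals without harvests brings both queues above $K$. After that, every transition of the forced network has positive probability in the original one, because $\lambda_S,\lambda_R>0$. ∎

### B. Rules That Read One Counter

*Proof of Proposition III.2.* Let $u(t)$ and $v(t)$ be the transmission probabilities of $S$ and $R$. Write $\langle\cdot\rangle$ for limits of expected time averages, along a subsequence on which all the averages below converge. Put $e=\langle(1-u)(1-v)\rangle$ and $c=\langle uv\rangle$. By (2),
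$$c+e=1-x-y,\qquad\langle1-v\rangle=x+e,\qquad\langle u^2(1-v)\rangle\ge x-e .$$

Let $Z$ be the counter that the source reads, so that $u=f(Z)$ whenever $S$ has a packet and energy. Let $Y(t)$ be the value of this counter after the transmission in slot $t$ and before the arrivals. Let $\nu\in\{\lambda_S,\delta_S\}$ be its arrival rate. The nonnegative process $f(1)+\dots+f(Z(t))$ cannot have negative average drift. Thus
$$\nu\langle f(Y+1)\rangle\ge\langle(Z-Y)u\rangle .$$
The right side equals $p\langle u^2(1-v)\rangle$ if $Z=Q_S$, and $\langle u^2\rangle$ if $Z=B_S$. So $\langle f(Y+1)\rangle$ is at least $(x-e)/x$ in the first case and at least $(x-e)/\delta_S$ in the second. Since $x\le\delta_S$ and $f\ge0$, the latter bound holds in both cases.

With probability $\lambda_S\delta_S$, independently of $Y(t)$ and $v(t+1)$, the source receives both a packet and an energy unit in slot $t$. In that event $u(t+1)=f(Y(t)+1)$. Using $fv\ge f-(1-v)$, we obtain
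$$c\ge\lambda_S\delta_S\big(\langle f(Y+1)\rangle-x-e\big)\ge\lambda_S(1-\delta_S)x-2e .$$
This proves (i).

With unlimited energy only the packet arrival is needed, so
$$c\ge\lambda_S(1-e/x-x-e)\ge\lambda_Sy-pe .$$
This proves (ii). ∎

## V. Proof of Theorem III.1

The source will alternate between long open and closed periods. The relay will nearly stop transmitting in the former and transmit almost continuously in the latter whenever it is backlogged. The main difficulty is that collisions push the source's timer backward, which could trap it at the start of an open period. Lemma V.2 rules this out.

### A. The Access Rules

Fix $(x,y)\in\mathcal T$, and put $\sigma=\delta_S-x>0$ and $\theta=\sigma/(2x)$. For $r>0$, define
$$\kappa_0(r)=\frac{\delta_R}{z+\beta r},\qquad w_0(r)=\delta_R-1+(1-z)\kappa_0(r).$$
The inequality $w_0(r)>0$ is equivalent to $(1-\delta_R)\beta r<\delta_R-z$. It holds at $r_0=x/(1-y)<1$, because $(1-\delta_R)\beta r_0\le\beta x<\delta_R-z$. Also $w_0(1)<\kappa_0(1)$.

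Take $r$ slightly below the first zero of $w_0$ in $(r_0,1]$, or slightly below $1$ if there is no such zero. Then
$$r_0<r<1,\qquad0<w_0(r)<r\kappa_0(r).$$
Since $y<1-x/r$, we can choose $\alpha\in(0,1)$ slightly above $x/r$ so that
$$x<r\alpha,\qquad z+\beta r\alpha<1-\alpha.\tag{5}$$

We will choose a small $\varepsilon>0$, then a large integer $M$, then a large integer $L$. Constants in $O(\cdot)$ depend only on the network parameters, $r$ and $\alpha$. Put
$$\kappa=\frac{\delta_R-\varepsilon}{z+\beta r},\qquad w=\delta_R-1+(1-z)\kappa,\qquad d=r\kappa-w .$$
For small $\varepsilon$, these numbers lie between positive constants and $w\ge\varepsilon$. Define
$$\Phi=B_S-W_S,\qquad\Gamma=\Phi-\theta W_S,\qquad\Psi=B_R-\kappa W_R .$$
Let $\Delta\ge1$, with $\Delta=O(1)$, bound the one-slot increments of these three processes. Residues modulo $L$ and $M$ are taken in $[0,L)$ and $[0,M)$.

**Source rule.** The source is *open* if
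$$\Phi\ge0\quad\text{and}\quad(\Phi\bmod L)<\min(\alpha L,\theta W_S),$$
and *closed* otherwise. It transmits with probability $r$ when open and is silent when closed. An open source has $B_S\ge W_S>0$, so this is an access rule.

**Relay rule.** The relay transmits, with probability one, exactly when
$$Q_R>0,\qquad B_R>0,\qquad(\Psi\bmod M)\ge G,\quad\text{where }G=\varepsilon^2M .$$
We call the intervals $[kM,kM+G)$, $k\in\mathbb Z$, *gaps*.

We also use the *free network*, in which the batteries take values in $\mathbb Z$ and the conditions $\Phi\ge0$ and $B_R>0$ are dropped. It satisfies (1) as well.

Let $J(t)$ indicate that the source is open and the relay transmits. Let $I(t)$ indicate that the source is closed and the relay is silent. Both are functions of the current state. In both networks, (1) gives
$$\operatorname{drift}\Phi=\sigma-rJ,\qquad\operatorname{drift}\Gamma\ge\sigma/2-J,\tag{6}$$
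and the drift of $\Psi$ is as follows.

| | Relay silent | Relay transmits |
|---|---|---|
| Source open | $\varepsilon$ | $-d$ |
| Source closed | $\varepsilon+\kappa\beta r$ | $w$ |

### B. The Relay Follows the Source

A *switch* is a change of the source from open to closed or back. Let $\tau$ be the time of the first switch, and put $m=\lceil M/\varepsilon\rceil$.

**Lemma V.1.** *If $M$ is large enough in terms of $\varepsilon$, then for every $L$ and every initial state:*

*(a) in both networks, $\mathbb E\sum_{t<m\wedge\tau}J(t)=O(\varepsilon m)$;*

*(b) in the free network with $Q_R(0)\ge m$, $\mathbb E\sum_{t<m\wedge\tau}I(t)=O(\varepsilon m)$.*

*Proof.* Let $\mathcal E$ be the event that the martingale part of $\Psi$ has oscillation at most $G/4$ on $[0,m]$. By Doob's inequality, its complement has probability $O(m/G^2)$. Take $M$ so large that this probability is at most $\varepsilon$ and $\Delta\le G/4$. It suffices to bound both sums on $\mathcal E$. Write $n=m\wedge\tau$.

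(a) We may assume that the source starts open. Inside a gap the relay is silent, so $\Psi$ has positive drift. A downward crossing of a gap would require a fall of at least $G-\Delta\ge3G/4$ over a stretch of positive drift. This is impossible on $\mathcal E$. Therefore $\Psi(n)\ge\Psi(0)-2M$, and the first row of the table gives
$$-2M\le\varepsilon m-d\sum_{t<n}J(t)+G/4 .$$
The claim follows because $M\le\varepsilon m$.

(b) We may assume that the source starts closed. Before time $n$, the relay has packets, so it is silent only in gaps. The drift of $\Psi$ is at least $\varepsilon$ throughout. Two visits to the same gap are therefore at most $5G/(4\varepsilon)$ slots apart, and each gap accounts for at most $2\varepsilon M$ slots. The process visits $O(m/M)$ gaps, which gives the claim. ∎

From now on, $\varepsilon$ is small enough that the bound in (a) is at most $\sigma m/4$.

### C. The Source Switches Rarely

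**Lemma V.2.** *There is a constant $A$, depending on $\varepsilon$ and $M$ but not on $L$, with the following property. For all large $L$, in both networks and from every initial state, the expected number of switches up to time $t$ is at most $A(1+t/L)$.*

*Proof.* We first show that there is an integer $K\ge1$, independent of $L$ and of the initial state, such that
$$\Pr\big(\Phi(t)\ge\Phi(0)-K\text{ and }\Gamma(t)\ge\Gamma(0)-K\text{ for all }t\le\tau\big)\ge\tfrac12.\tag{7}$$
Consider the process
$$\Phi(t\wedge\tau)-\Phi(0)+\tfrac\sigma2(t-\tau)^+ .$$
By (6), Lemma V.1(a) and the Markov property, its conditional expected increment over each block $[km,(k+1)m]$ is at least $\sigma m/4$. Its change within a block is at most $\Delta m$. Azuma's inequality, summed over the blocks, shows that it ever falls below $-K$ with probability at most $1/4$, for a suitable $K=K(\sigma,\Delta,m)$. The same argument applies to $\Gamma$, which proves (7).

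Next, define the indices
$$k_1=\lfloor\Phi/L\rfloor,\qquad k_2=\lfloor(\Phi-\alpha L)/L\rfloor,\qquad k_3=\lfloor\Gamma/L\rfloor .$$
The source is open exactly when $k_2<k_1$, $k_3<k_1$ and, in the original network, $k_1\ge0$. So every switch changes an index.

Call a state *clear* if each of $\Phi$, $\Phi-\alpha L$ and $\Gamma$ has residue at least $K$ modulo $L$. Call a slot *lucky* if the source is silent, harvests a unit and receives no packet. In every state, a slot is lucky with probability at least
$$\pi_0=(1-r)\delta_S(1-\lambda_S)>0 .$$
A lucky slot raises both $\Phi$ and $\Gamma$ by exactly one.

Let $n_0=3K+1$ and $L\ge n_0$. From any state, some number $n\in\{1,\dots,n_0\}$ of consecutive lucky slots leads to a clear state, because each of the three residues excludes at most $K$ values of $n$.

Divide time into *trials*. A trial starting at time $s$ takes the least such $n$ for the state at time $s$, and ends at the first switch after time $s+n$. The next trial starts there. A trial contains at most $n_0+1$ switches. It is *good* if both of the following hold:

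- its first $n$ slots are lucky;
- from time $s+n$ through its end, neither $\Phi$ nor $\Gamma$ falls more than $K$ below its value at $s+n$.

By (7), each trial is good with conditional probability at least $\rho=\pi_0^{n_0}/2$.

At the end of a good trial, no index is smaller than at its start. At least one index is larger, because the trial ends with a switch. Over four consecutive good trials, some index therefore increases by at least two. This takes at least $L/\Delta$ slots.

Group the trials into rounds of four. Each round lasts at least $L/\Delta$ slots, possibly forever, with conditional probability at least $\rho^4$. At most $1+\Delta t/L$ such long rounds can start by time $t$. Hence the expected number of rounds started by time $t$ is at most $\rho^{-4}(1+\Delta t/L)$. Take $A=4(n_0+1)\rho^{-4}\Delta$. ∎

### D. Stability of the Free Network

Choose $L$ large enough for Lemma V.2 and so that $L\ge\varepsilon^{-2}$ and $2Am/L\le\varepsilon$. Let $h$ be a multiple of $m$ with $h\ge L/\varepsilon$.

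Split $[0,h)$ into blocks of length $m$. The blocks containing a switch have expected total length at most $mA(1+h/L)\le\varepsilon h$. Applying Lemma V.1 at the start of each block gives, uniformly in the initial state,
$$\mathbb E\sum_{t<h}J(t)=O(\varepsilon h)\quad\text{in both networks},\tag{8}$$
$$\mathbb E\sum_{t<h}I(t)=O(\varepsilon h)\quad\text{in the free network, if }Q_R(0)\ge h.\tag{9}$$

We next compute how often the source is open. Let $f:\mathbb R\to[0,1]$ have period one, mean $\bar f$ and Lipschitz constant at most $1/\varepsilon$. Put $F(u)=\int_0^u(f-\bar f)$, so that $|F|\le1$. By (6) and Taylor's formula, the drift of $LF(\Phi/L)$ is
$$\big(f(\Phi/L)-\bar f\big)(\sigma-rJ)+O\big(1/(\varepsilon L)\big).$$
Summing over $t<h$ and using (8), we obtain
$$\sigma\Big|\mathbb E\sum_{t<h}\big(f(\Phi(t)/L)-\bar f\big)\Big|\le2L+O(\varepsilon h)=O(\varepsilon h).$$
The periodic indicator of $[0,\alpha)$ lies between two such functions whose means are $\alpha+O(\varepsilon)$. Thus
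$$\mathbb E\,\#\{t<h:(\Phi(t)\bmod L)<\alpha L\}=(\alpha+O(\varepsilon))h.\tag{10}$$

In the free network, this has three consequences.

1. From every state, the expected number of open slots is at most $(\alpha+O(\varepsilon))h$. Hence $\mathbb EU_S(h)\le(r\alpha+O(\varepsilon))h$.
2. If $Q_S(0)\ge h+p\alpha L/\theta$, the source is open in exactly the slots counted in (10). With (8), this gives $\mathbb EU_S(h)\ge(r\alpha-O(\varepsilon))h$.
3. Every closed slot with $I=0$ is a collision-free transmission of the relay. If $Q_R(0)\ge h$, then (9) gives $\mathbb EU_R(h)\ge(1-\alpha-O(\varepsilon))h$.

Take $\varepsilon$ small relative to the margins in (5). By (1), there is $\gamma>0$ such that
$$\mathbb E[W_i(h)-W_i(0)]\le-\gamma h$$
whenever $Q_i(0)$ exceeds a fixed threshold, whatever the other coordinates are. Increments over $h$ slots are bounded. Therefore the expected $h$-slot increment of $W_S^2+W_R^2$ is at most $-1$ when $Q_S+Q_R$ is large.

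In the free network,
$$(Q_S,\ Q_R,\ B_S\bmod L,\ B_R\bmod M)$$
is a countable Markov chain, and only finitely many of its states have $Q_S+Q_R$ below a given bound. Foster's criterion [11] states that a nonnegative function with drift at most $-1$ outside a finite set, and finite drift on it, forces returns to that set in finite mean time. Applied to the chain sampled every $h$ slots, it shows that from every state the chain almost surely enters a positive recurrent class.

Every state also has a self-loop. The source can stay silent and receive nothing. A silent relay can receive nothing, and a transmitting relay can succeed and then receive one packet and one energy unit. Thus every class is aperiodic. The law of the chain consequently converges in total variation from every initial distribution.

### E. Return to the Original Network

Apply (8) to consecutive intervals of length $h$. The martingale strong law gives, in the original network,
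$$\limsup_{t\to\infty}C(t)/t=O(\varepsilon)\quad\text{almost surely}.$$
Since $W_R+\beta W_S\ge0$, (1) gives $U_R(t)\le yt+o(t)$. It follows that
$$\Phi(t)=\sigma t-C(t)+o(t),\qquad B_R(t)\ge(\delta_R-y)t-C(t)-o(t).$$
For $\varepsilon$ small relative to $\sigma$ and $\delta_R-y$, both tend to infinity almost surely. Hence
$$\eta_s=\Pr\big(\Phi(t)<0\text{ or }B_R(t)=0\text{ for some }t\ge s\big)\longrightarrow0 .$$

Start a free network at time $s$ from the state of the original one, using the same random inputs. The two agree forever with probability at least $1-\eta_s$, and the queue lengths of the free network converge in total variation. Thus, as $t,t'\to\infty$, the total variation distance between the laws of $(Q_S,Q_R)$ at times $t$ and $t'$ has upper limit at most $2\eta_s$.

Letting $s\to\infty$ shows that these laws form a Cauchy sequence. They converge to a proper distribution, so the network is stable. The outer bound in the theorem was established after (2). ∎

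## VI. Conclusions

For the Bernoulli, unlimited-battery network of [1], the known closure of the stability region is also the limit of all monotone queue- and battery-aware access rules. General rules that read the same two counters, tuned to the network parameters, attain the centralized scheduling region up to its boundary. This can double the stable throughput, and no scheduler with the same forwarding convention can do more. When the harvesting rates sum to at least one, such rules support traffic that no queue-based rule supports even with unlimited energy.

It remains open whether a single pair of rules can attain this region without knowing the arrival rates, and how small the delay of such rules can be.
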